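# How many completion and clean-up steps does short segment detection need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The 4S algorithm of Hao, Niu, Xiao and Zhang finds a short segment in a sequence of length $n$ by thresholding the data, filling short gaps between exceedances, and deleting short runs. We ask what can be gained by repeating the last two steps with arbitrary parameters. For every fixed number $k\ge2$ of steps, we determine the exact order of the shortest detectable segment. It is $(\log n)^{1+\gamma_2}$ for 4S itself and $\log n\cdot\log\log n\cdot(\log^{(k-1)}n)^{\gamma_k}$ for $k\ge3$, where $\log^{(j)}$ is the $j$-fold logarithm and $\gamma_k>0$ is explicit. Thus no fixed number of steps attains the optimal order $\log n$. We show that $2\log_2\log\log n+O(1)$ steps are necessary and sufficient to attain it. The resulting algorithm still runs in linear time.

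## 1 Introduction

A copy number variant appears in array data as a short segment on which the measurements are shifted from their baseline. Hao et al. (2020) proposed the 4S algorithm to find such segments. It marks the positions where the measurements exceed a threshold, joins marked positions that are close together (*completion*), and discards the resulting runs that are too short (*clean-up*). Similar rules define transcribed regions on tiling arrays (Kampa et al., 2004) and marine heatwaves (Hobday et al., 2016). After thresholding, these rules only compare lengths of runs with cutoffs. They never count the exceedances in a window.

The benchmark is the scan statistic, which does count. At a fixed signal height it detects segments of length of order $\log n$, and no test does better (Erdős and Rényi, 1970; Arias-Castro, Donoho and Huo, 2005; Jeng, Cai and Li, 2010). Less is known about rules based on run lengths. Arias-Castro and Grimmett (2013, Theorem 1) settled the case of a single clean-up step, the longest run test, which needs segments of length polynomial in $n$. Hao et al. gave sufficient conditions for 4S to identify all signal segments, and bounded its false positives separately.

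Longer sequences of such steps are known in image analysis as alternating sequential filters (Sternberg, 1986; Serra, 1988). The output distributions of particular filters have been computed (Koskinen, Astola and Neuvo, 1991; Anguelov et al., 2015), and Balister et al. (2019) studied which color prevails in a related coalescence process. Arias-Castro and Donoho (2009) showed that two median filters at different scales can outperform one. We know of no detection rate for repeated completion and clean-up, and of no lower bound valid for all choices of the parameters.

In this paper, we ask whether repetition can replace counting, and how many repetitions it takes. The answer has three parts. First, we find the exact rate of 4S, which is a power of $\log n$ greater than one. Second, we find the exact rate for each larger fixed number of steps. Every additional step improves it, but a factor $\log\log n$ always remains. Third, this factor disappears precisely when the number of rounds of completion and clean-up reaches $\log_2\log\log n-O(1)$.

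## 2 Method

### 2.1 Notations and the main idea

Let $X_j=\mu_j+\varepsilon_j$, $1\le j\le n$, with IID noise. Under $P_0$ all $\mu_j$ vanish. Under $P_I$ they equal $\nu$ on an interval $I$ and vanish elsewhere. For a deterministic threshold $c$, call the sites of $S_c=\{j:|X_j|>c\}$ *black* and all other sites of $\mathbb Z$ *white*. Put
$$p=P(|\varepsilon_1|>c),\qquad q=P(|\nu+\varepsilon_1|>c),$$
and assume $0<p<q<1$. We write $P^\pi$ for the law under which all sites of $\mathbb Z$ are independently black with probability $\pi$.

For $S\subset\mathbb Z$, the *opening* $\mathrm{op}_t(S)$ deletes the black runs with fewer than $t$ sites. The *closing* $\mathrm{cl}_t(S)$ fills the white runs with fewer than $t$ sites. We call $t$ the *length* of the step. A *filter of depth $k$* is a composition of $k$ such steps. With parameters $d$ and $h$, 4S is the filter $\mathrm{op}_{h+1}\circ\mathrm{cl}_{d+1}$. Figure 1 shows how depth can help.

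```
input        ●○●●○○○●●○●○○○○○●○○●○○●○○●○○●
cl_2, op_4   ●●●●○○○●●●●○○○○○○○○○○○○○○○○○○
cl_4, op_8   ●●●●●●●●●●●○○○○○○○○○○○○○○○○○○
```
*Figure 1. A filter of depth four. No choice of parameters in 4S returns the left cluster as one segment and discards the right cluster.*

A filter $\Phi$ declares a signal when its output is nonempty. Its *risk* at length $L$ is
$$P_0\{\Phi(S_c)\ne\emptyset\}+\max_{I\subset[1,n],\,|I|=L}P_I\{\Phi(S_c)=\emptyset\}.$$
Fix $\epsilon\in(0,1)$. Let $L_k(n)$ be the least $L$ at which some filter of depth at most $k$ has risk at most $\epsilon$. The lengths of the steps may depend on $n,L,p,q$. Constants in $\lesssim$ and $\asymp$ depend on $p,q,\epsilon$, and on $k$ when $k$ is fixed.

For a filter with lengths $t_1,t_2,\dots$, *stage $j$* is the coloring after $j$ steps. Put
$$R_j=\sum_{i\le j}(t_i-1),\qquad s_j=2R_j+1,\qquad m_j=s_j/s_{j-1}.$$
The color of $x$ at stage $j$ depends only on the input in $[x-R_j,x+R_j]$. We call $R_j$ the *range* and $s_j$ the *width*. The two kinds of error are measured by
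$$A_j(x)=-\log P^p\{[1,x]\text{ is black at stage }j\},\qquad B_j(x)=-\log P^q\{[1,x]\text{ is white at stage }j\}.$$
We abbreviate $\alpha_j=A_j(s_j)$ and $\beta_j=B_j(s_j)$.

The main idea is a trade-off between these exponents. A long opening multiplies $\alpha$, and a long closing multiplies $\beta$. Each multiplies the width by the same factor. To keep the background empty, $\alpha$ must reach $\log n$. To carry the signal through the openings that achieve this, $\beta$ must reach $\log\log n$. The width is then the product $\log n\log\log n$.

There is one way around this. A closing that is much shorter than the preceding opening can double $\beta$ at almost no cost. No closing can gain more than this factor of two, so about $\log_2\log\log n$ closings are needed.

### 2.2 Algorithm

The following procedure uses the doubling effect. Given a depth $k\ge8$ and a large constant $y_0=y_0(p,q)$, set
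$$r=\min\{\lfloor k/2\rfloor-2,\ \lceil\log_2\log\log n\rceil\},\qquad \log y=y_0+2^{1-r}\log\log n.$$

*Step 1: thresholding.* Form $S_c$.

*Step 2: warm-up.* Apply the filter $\Phi_*$ of depth four given by Lemma 1 below, with parameters $y$ and $D=5$. Let $\sigma_0$ be its width.

*Step 3: doubling.* For $i=1,\dots,r$, apply $\mathrm{op}_{a_i}$ and then $\mathrm{cl}_{b_i}$, where
$$a_i=2^{i+2}\sigma_{i-1},\qquad b_i=2\sigma_{i-1},\qquad \sigma_i=\sigma_{i-1}+2(a_i+b_i-2).$$

*Step 4: final clean-up.* Apply the opening of length $h+\sigma_r-1$, where $h=\sigma_0\lceil12(\log n)/y\rceil$.

The last opening of $\Phi_*$ merges with $\mathrm{op}_{a_1}$, so the depth is $2r+4\le k$.

### 2.3 Theory: detection rates and depth

Define
$$\gamma_k=\frac{\log\{1/(1-p)\}}{\log\{(1-p)/(1-q)\}}\quad(k\text{ even}),\qquad \gamma_k=\frac{\log(1/q)}{\log(q/p)}\quad(k\text{ odd}).$$
The first lemma constructs filters with small errors. Alternating two operations to amplify a gap in probability goes back to Moore and Shannon (1956) and Valiant (1984).

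**Lemma 1.** *Fix $k\ge2$ and $D\ge1$. For all large $y$ there is a filter of depth $k$ and width $s$, ending with an opening, such that for any interval $H$ of $s$ sites in its output,*
$$P^p\{H\text{ contains a black site}\}\le e^{-y},\qquad P^q\{H\text{ contains a white site}\}\le e^{-y'}.$$
*If $k=2$, then $y'=D$ and $s\lesssim y^{1+\gamma_2}$. If $k\ge3$, then $y'=D\log y$ and $s\lesssim y\log y\,(\log^{(k-2)}y)^{\gamma_k}$. The constants may depend on $D$.*

The next lemma is a converse. Call a filter *reduced* if its steps alternate in type, $t_j\ge2$, and $t_j>t_{j-2}$. Every filter equals a reduced one of no greater depth. Let $\lambda(x)=1+\log x$, with iterates $\lambda^{(i)}$ and $\lambda^{(0)}(x)=x$.

**Lemma 2.** *For a reduced filter and fixed $j\ge2$,*
$$\frac{\alpha_j\beta_j}{s_j}\lesssim\big\{\lambda^{(j-2)}(1+\alpha_j+\beta_j)\big\}^{-\gamma}.$$
*Here $\gamma=\gamma_2$ if the first step is a closing, and $\gamma=\gamma_3$ otherwise. The constant does not depend on the lengths of the steps.*

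Together these lemmas determine the rate at each fixed depth.

**Theorem 1.** *As $n\to\infty$,*
$$L_2(n)\asymp(\log n)^{1+\gamma_2},$$
*and for each fixed $k\ge3$,*
$$L_k(n)\asymp\log n\cdot\log\log n\cdot\big(\log^{(k-1)}n\big)^{\gamma_k}.$$

When the depth grows with $n$, we need the exact gain per step. It comes from a combinatorial lemma, in the spirit of the length and width of a relay network in Moore and Shannon (1956).

**Lemma 3.** *Let step $j$ of a reduced filter be an opening. Let $a$ and $b$ be the largest lengths of an opening and of a closing before step $j$, each taken to be $1$ if there is none. There are $u,g>0$ with $ug\le2^{\lfloor j/2\rfloor}$ such that, for all $x\ge1$,*
$$A_{j-1}(x)\le u(x+2a+3b)\log\frac1p,\qquad B_{j-1}(1)\le g\log\frac1{1-q}.$$

**Theorem 2.** *Let $z=2+2^{-k/2}\log\log n$. There are $C$ and $n_0$, depending only on $p,q,\epsilon$, such that for all $n\ge n_0$ and all $k\ge4$,*
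$$C^{-1}z\log n\ \le\ L_k(n)\ \le\ Cz(\log z)^{\gamma_2}\log n.$$

The filters attaining the upper bounds in both theorems also identify the segment. Under $P_I$, with probability at least $1-\epsilon$, they return exactly one segment, and it meets $I$.

**Corollary 1.** *For a sequence of depths $k_n$, we have $L_{k_n}(n)=O(\log n)$ if and only if $k_n\ge2\log_2\log\log n-O(1)$.*

Hao et al. recommend adjusting the threshold to $n$. For Gaussian noise this cannot remove the factor $\log\log n$.

**Corollary 2.** *Let the noise be $N(0,1)$ and fix $\nu\neq0$. There are $C$ and $n_0$, depending only on $\nu$ and $\epsilon$, such that*
$$L_k(n)\ge C^{-1}2^{-k/2}\log n\log\log n$$
*for all $n\ge n_0$, all $k\le(\log\log n)^{1/2}$ and all thresholds $c>0$.*

### 2.4 Implementation

Store the endpoints of the black runs. Each step then takes time proportional to the number of runs. After $\mathrm{op}_{a_i}$ at most $n/a_i\le n2^{-i}$ black runs remain, so the algorithm of Section 2.2 takes $O(n)$ operations in total. Filters are monotone, so one designed for $(p,q)$ keeps its risk bound when $p$ is smaller or $q$ is larger.

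## 3 Numerical Illustration

Table 1 evaluates the exponents for Gaussian noise with $c=1.96$, so that $p=0.05$. These are values of the formulas, not simulation results.

| $\nu$ | $q$ | $\gamma_2$ | $\gamma_3$ |
|---|---|---|---|
| 2.326 | 0.643 | 0.052 | 0.17 |
| 1.881 | 0.469 | 0.088 | 0.34 |
| 1.000 | 0.170 | 0.38 | 1.45 |
| 0.500 | 0.079 | 1.65 | 5.5 |

*Table 1. The exponents in Theorem 1.*

The first two heights are those simulated by Hao et al. For them the exponent $1+\gamma_2$ of 4S is close to one. It grows quickly as the signal weakens.

## 4 Discussion

Repeated completion and clean-up can match the rate of the scan statistic, but only with a growing number of rounds. Our results are asymptotic, and we have not optimized the constants. They concern a deterministic threshold and the output of the filter. They do not cover the optional $p$-value screening of Hao et al., which counts exceedances.

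Two questions remain. At intermediate depths, the bounds of Theorem 2 differ by the factor $(\log z)^{\gamma_2}$. Also, with unlimited depth, we do not know how the constant in front of $\log n$ grows as $q-p\to0$. The work of Bray and Derrida (1995) on removing shortest domains suggests that it may grow faster than the $(q-p)^{-2}$ of the scan statistic.

## 5 Appendix

For an interval $H$, let $H^{+R}$ be its enlargement by $R$ sites on each side. We use the following facts throughout.

- Filters are monotone and commute with translations.
- An interval of at least $t$ sites is black after $\mathrm{op}_t$ if and only if it was black before.
- Under a product measure, increasing events are positively correlated, and so are decreasing events (Harris, 1960). Hence $A_j$ and $B_j$ are subadditive. They are also nondecreasing.
- *Duality.* Exchanging the colors exchanges openings with closings, $(p,q)$ with $(1-q,1-p)$, $A_j$ with $B_j$, and $\gamma_2$ with $\gamma_3$.
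- If $m_j\ge2$, then $t_j\ge s_j/4$, because $s_j-s_{j-1}=2(t_j-1)$.

### 5.1 Auxiliary results

**Lemma A1.** *Let step $j$ be an opening of length $t\ge2$, and let $H$ be an interval. Put $w=P^\pi\{0\text{ is white at stage }j-1\}$, $N=\lceil t/(3s_{j-1})\rceil$ and $M=6+3|H|/t$. At stage $j$,*
$$P^\pi\{H\text{ contains a black site}\}\le M(1-w)^N,\qquad P^\pi\{H\text{ is white}\}\ge\{1-(1-w)^N\}^M.$$
*If $m_j\ge2$, then $N\ge m_j/12$.*

*Proof.* Cut $\mathbb Z$ into blocks of $\lfloor t/2\rfloor\ge t/3$ sites. Every interval of $t$ sites contains a block. So $H$ is white at stage $j$ if each block inside $H^{+t}$ has a white site at stage $j-1$. There are at most $M$ such blocks. Each contains $N$ sites spaced $s_{j-1}$ apart, whose colors at stage $j-1$ are independent. It is therefore entirely black with probability at most $(1-w)^N$. Apply the union bound and Harris's inequality. The last claim follows from $t\ge s_j/4$. $\square$

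**Lemma A2.** *If step $j$ is an opening, then*
$$\alpha_j\le2m_j\alpha_{j-1},\qquad\beta_j\le216\,\beta_{j-1}\min\{1,e^{\beta_{j-1}}/m_j\}.$$
*For a closing, the same holds with $\alpha$ and $\beta$ exchanged.*

*Proof.* Since $s_j\ge t_j$, we have $\alpha_j=A_{j-1}(s_j)\le\lceil m_j\rceil\alpha_{j-1}$. If $m_j<2$, then $\beta_j\le B_{j-1}(s_j)\le2\beta_{j-1}$, which suffices.

If $m_j\ge2$, use Lemma A1 with $\pi=q$ and $|H|=s_j$. Then $M\le18$ and $w\ge e^{-\beta_{j-1}}$. The quantity $-\log\{1-(1-w)^N\}$ is at most $-\log w\le\beta_{j-1}$. Bernoulli's inequality gives $(1-w)^{-N}\ge1+Nw/(1-w)$, so this quantity is also at most
$$\frac{1-w}{Nw}\le\frac{12\beta_{j-1}e^{\beta_{j-1}}}{m_j}.$$
The claim for closings follows by duality. $\square$

**A first closing.** Suppose that step 1 is $\mathrm{cl}_b$. Put $\eta=(1-q)^b$ and $\theta=\log(1-p)/\log(1-q)$. Then $(1-p)^b=\eta^\theta$ and $\gamma_2=\theta/(1-\theta)$. We have
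$$P^\pi\{0\text{ is white at stage }1\}\ge\pi b(1-\pi)^b,\qquad A_1(x)\lesssim x\eta^\theta\ \ (x\ge b),\qquad\beta_1\lesssim b.\tag{5.1}$$
For the first bound, decompose according to the leftmost white window of $b$ sites containing $0$. The probability is exactly $(1-\pi)^b\{1+(b-1)\pi\}$. For the second, apply Harris's inequality to the $x+b-1$ windows meeting $[1,x]$, none of which may be white. For the third, make all of $[1,s_1]$ white in the input.

**Reduction and truncation.** After $\mathrm{op}_a$ every black run has at least $a$ sites, and later steps preserve this property. A later opening of length at most $a$ therefore does nothing, and likewise for closings. Adjacent steps of the same type merge. This proves that every filter equals a reduced one.

Risk is nonincreasing in $L$, so in lower bounds we may assume $L\ge2$. Given a filter of depth at most $k$, reduce it. Drop its last step if that is a closing, which does not affect the decision. If some step has length at least $L$, stop at the first such step and lower its length to $L$. Otherwise append $\mathrm{cl}_L$. We call the result the *truncation*.

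The truncation is reduced and has $J\le k+1$ steps. Its openings are among the first $k$ steps, all its lengths are at most $L$, and $t_J=L$. For $t\ge L$ we have $\mathrm{op}_t=\mathrm{op}_t\circ\mathrm{op}_L$ and $\mathrm{cl}_t=\mathrm{cl}_t\circ\mathrm{cl}_L$. Hence every stage of the truncation determines the decision of the original filter.

**Lemma A3.** *Suppose that a filter has risk at most $\epsilon$ at length $L\ge2$, and that $n\ge n_0(\epsilon)$. Its truncation has the following properties.*

*(a) If $0\le j\le J$ and $L+4R_j\le n^{1/4}$, then $A_j(L+2R_j)\ge\frac12\log n$.*

*(b) If step $j$ is an opening with $m_j\ge2$, then*
$$m_je^{-B_{j-1}(1)}\le12\log\frac{21L}{(1-\epsilon)t_j}.$$

*Proof.* Let $F$ be the increasing event that the original filter declares a signal, and write $R=R_j$.

(a) Suppose that $\rho=e^{-A_j(L+2R)}>n^{-1/2}$. Choose $K=\lfloor n^{3/4}\rfloor$ intervals $I_i$ of length $L$ whose enlargements $I_i^{+2R}$ are disjoint and lie in $[1,n]$. Let $E_i$ be the event that $I_i^{+R}$ is black at stage $j$. Under $P_0$ these events are independent, each with probability $\rho$.

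Let $F_i$ be the increasing event that $S_c\cup I_i$ leads to a declaration. On $E_i$, the inputs $S_c$ and $S_c\cup I_i$ give the same stage $j$. By Harris's inequality and monotonicity,
$$P_0(F\mid E_i)=P_0(F_i\mid E_i)\ge P_0(F_i)\ge P_{I_i}(F).$$
The variable $Z=(K\rho)^{-1}\sum_i1_{E_i}$ has mean one and variance at most $(K\rho)^{-1}\le2n^{-1/4}$. Therefore
$$P_0(F)\ge E_0(Z1_F)-E_0|Z-1|\ge\min_iP_{I_i}(F)-2n^{-1/8}.$$
The risk is then at least $1-2n^{-1/8}>\epsilon$, a contradiction.

(b) Couple inputs $S^0\subset S^I\subset S^q$ with laws $P_0,P_I,P^q$ so that the first two agree outside $I$. If $S^q$ leaves $I^{+R}$ white at stage $j$, then $S^0$ and $S^I$ give the same stage $j$, and hence the same decision. The decisions must differ with probability at least $1-\epsilon$. Now apply Lemma A1 with $H=I^{+R}$. Here $M\le18+3L/t_j\le21L/t_j$, so
$$1-\epsilon\le(21L/t_j)\exp\{-m_je^{-B_{j-1}(1)}/12\}.\qquad\square$$

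We record three consequences. Assume that $k\le\log\log n$, that $L$ is at most a fixed power of $\log n$, and that $n$ is large. Then (a) applies at every stage, since $R_j\le(k+1)L$. As $L+2R_J\le2s_J$, it gives $\alpha_J\ge\frac14\log n$. Since $\alpha_0=\log(1/p)$ and $216<e^6$, Lemma A2 yields
$$\sum_{\text{openings }j}\log m_j\ \ge\ \log\frac{\log n}{4\log(1/p)}-6(k+1).\tag{5.2}$$
Call an opening *large* if $\log m_j\ge(\log\log n)^{1/3}$. For a large opening, (b) gives
$$B_{j-1}(1)\ge\log m_j-O(\log\log\log n)\ge\tfrac12\log m_j.\tag{5.3}$$
Moreover $s_{j-1}\le4t_j/m_j\le L$, so (a) gives
$$A_{j-1}(2L)\ge\tfrac12\log n.\tag{5.4}$$
How large $n$ must be in these statements does not depend on $p$ or $q$.

**Lemma A4.** *Let $\Psi$ be a filter of range $R$, and let $h\ge1$ and $L\ge h+4R$. Suppose that:*

- *under $P_0$, its output has a black run of at least $h$ sites with probability at most $\epsilon_0$;*
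- *under $P^q$, a given interval of $L-2R$ sites in its output contains a white site with probability at most $\epsilon_1$.*

*Then $\mathrm{op}_{h+2R}\circ\Psi$ has risk at most $2\epsilon_0+\epsilon_1$ at length $L$. Under $P_I$, with probability at least $1-\epsilon_0-\epsilon_1$, it returns exactly one segment, which meets $I$.*

*Proof.* Under $P_0$ the output is nonempty with probability at most $\epsilon_0$. Couple $S^0$ and $S^I$ as above. The colors of the middle $L-2R$ sites of $I$ depend only on the input in $I$. So with probability at least $1-\epsilon_0-\epsilon_1$, these sites are black in $\Psi(S^I)$, and $\Psi(S^0)$ has no $h$ consecutive black sites.

On this event the run containing the middle sites survives the opening. Any other run lies on one side of them and has at most $2R$ sites in $I^{+R}$. It has fewer than $h$ sites outside $I^{+R}$, where the two outputs agree. It is therefore deleted. $\square$

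### 5.2 Fixed depth

**Proof of Lemma 1.** Let $k=2$ and $K=65e^D/p$. Take the least $b$ with
$$\eta^{\theta-1}=\{(1-p)/(1-q)\}^b\ge Ky.$$
Then $b\asymp\log y$ and $\eta^{-\theta}\asymp y^{\gamma_2}$. Use $\mathrm{op}_t\circ\mathrm{cl}_b$ with $t=\lceil12y/(p\eta^\theta)\rceil$. For large $y$ we have $b\le t$, so $s\le4t\lesssim y^{1+\gamma_2}$.

In Lemma A1 with $\pi=p$, we have $M\le18$, and (5.1) gives $Nw\ge pt\eta^\theta/6\ge2y$. The first error is thus at most $18e^{-2y}\le e^{-y}$. If $H$ contains a white site of the output, one of at most $5t$ windows of $b$ sites is white in the input. Under $P^q$ this has probability at most
$$5t\eta\le65y\eta^{1-\theta}/p\le e^{-D}.$$

Let $k\ge3$. Apply the dual of the statement for depth $k-1$, with parameter $Y=(D+2)\log y$. This gives a filter of some width $s'$ that ends with a closing. An interval of $s'$ sites contains a white site with $P^q$-probability at most $e^{-Y}$, and a black site with $P^p$-probability at most $e^{-Y'}$. Here:

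- if $k=3$, then $Y'=D$ and $s'\lesssim Y^{1+\gamma_3}$;
- if $k\ge4$, then $Y'=D\log Y$ and $s'\lesssim Y\log Y(\log^{(k-3)}Y)^{\gamma_k}$.

Append the opening of length $3Ns'$, where $N=\lceil2y/Y'\rceil\le3y$. The new width satisfies $s\le7Ns'\lesssim ys'/Y'$, which is the claimed bound. By Lemma A1 the first error is at most $13e^{-NY'}\le e^{-y}$. An interval of $s$ sites that is black before this opening stays black. So the second error is at most $7Ne^{-Y}\le y^{-D}$. $\square$

**Proof of Lemma 2.** Write $Q_j=\alpha_j\beta_j/s_j$ and $G_j=1+\alpha_j+\beta_j$. By duality we may assume that step 1 is $\mathrm{cl}_b$, so that $\gamma=\theta/(1-\theta)$.

First let $j=2$. By (5.1) and Lemma A2,
$$\alpha_2=A_1(s_2)\lesssim s_2\eta^\theta,\qquad\beta_2\lesssim b.$$
Hence $Q_2(1+\beta_2)^\gamma\lesssim\eta^\theta b^{1+\gamma}\lesssim1$. Put $x=s_2\eta$. Since $\theta(1+\gamma)=\gamma$, we also have $Q_2\alpha_2^\gamma\lesssim\beta_2x^\gamma$.

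If $m_2<2$, then $x\le4b\eta$, so $\beta_2x^\gamma\lesssim b(b\eta)^\gamma\lesssim1$. If $m_2\ge2$, then (5.1) gives
$$m_2e^{-B_1(1)}\ge qx/2.\tag{5.5}$$
Lemma A1 now gives $\beta_2\le-18\log(1-e^{-qx/24})$, and again $\beta_2x^\gamma\lesssim1$. Thus $Q_2G_2^\gamma\lesssim1$.

Now let $j\ge3$, and put $v=\max\{1,m_je^{-G_{j-1}}\}$. For either type of step, Lemma A2 gives
$$Q_j\le432\,Q_{j-1}/v,\qquad G_j\le216\,m_jG_{j-1}\le216\,vG_{j-1}e^{G_{j-1}}.$$
So $\lambda(G_j)\lesssim\lambda(v)G_{j-1}$. Since $\lambda(ux)\le u\lambda(x)$ for $u,x\ge1$, it follows that
$$\lambda^{(j-2)}(G_j)\lesssim\lambda(v)\,\lambda^{(j-3)}(G_{j-1}).$$
Finally $\lambda(v)^\gamma\lesssim v$. The product $Q_j\{\lambda^{(j-2)}(G_j)\}^\gamma$ therefore grows by at most a constant factor at each step. $\square$

**Proof of Theorem 1.** *Upper bounds.* Let $\Psi$ be the filter of Lemma 1 with $y=2\log n$ and $D=\log(4/\epsilon)$. Apply Lemma A4 with $h=1$ and $L=2s-1$. We may take $\epsilon_0=ne^{-y}=1/n$ and $\epsilon_1=\epsilon/4$. The added opening merges with the last step of $\Psi$, so the depth remains $k$.

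*Lower bounds.* Consider the truncation of a filter with risk at most $\epsilon$. We may assume $L\le(\log n)^{2+\gamma_2}$. By (5.2), some opening $j\le k$ has $\log m_j\gtrsim\log\log n$. By (5.3), $\beta_{j-1}\gtrsim\log\log n$. In particular $j\ge2$, since $\beta_0$ is a constant. As $s_{j-1}\le L$, subadditivity and (5.4) give $\frac12\log n\le3L\alpha_{j-1}/s_{j-1}$. Equivalently,
$$L\ge\frac{s_{j-1}\log n}{6\alpha_{j-1}}=\frac{\beta_{j-1}\log n}{6Q_{j-1}}.\tag{5.6}$$

Suppose that $j\ge3$. Lemma 2 at stage $j-1$ gives
$$L\gtrsim\log n\log\log n\,(\log^{(j-1)}n)^\gamma.$$
If $j=k$, the first step is a closing exactly when $k$ is even, so $\gamma=\gamma_k$. If $j<k$, this bound is of larger order than the one claimed.

Suppose that $j=2$, so that step 1 is some $\mathrm{cl}_b$. By (5.1), $b\gtrsim\log\log n$ and $\alpha_1/s_1\lesssim(1-p)^b$. Then (5.6) gives $L\gtrsim(\log n)^{1+\delta}$ for some $\delta>0$. This completes the proof for $k\ge3$.

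If $k=2$, then $j=2$ and $J\le3$. Put $x=s_2\eta$. Lemma A2 and (5.1) give
$$\log n\lesssim\alpha_J\lesssim\alpha_2\lesssim s_2\eta^\theta=s_2^{1-\theta}x^\theta.$$
Lemma A3(b) and (5.5) give $L\gtrsim t_2e^{qx/24}\gtrsim s_2e^{qx/24}$. Consequently
$$L\gtrsim(\log n)^{1+\gamma_2}x^{-\gamma_2}e^{qx/24}\gtrsim(\log n)^{1+\gamma_2}.\qquad\square$$

### 5.3 Growing depth

**Proof of Lemma 3.** We follow the filter step by step, writing $a$ and $b$ for the current largest lengths. We maintain two patterns in the input.

- A *black pattern* has at most $f$ sites. If they are all black, then $T$ prescribed consecutive sites are black just after the latest opening, whatever the rest of the input is.
- A *white pattern* has at most $g$ sites. If they are all white, then $U$ prescribed consecutive sites are white just after the latest closing.

If there has been no step of the relevant type, the statement refers to stage 0. Initially $f=g=T=U=a=b=1$. With $i$ the number of closings so far, we maintain
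$$T\le2a+b-2,\qquad U\ge b,\qquad fg\le2^i(T+b-1).\tag{5.7}$$

Suppose that the next step is $\mathrm{op}_{a'}$ with $a'>a$. Take the least $m\ge1$ such that
$$T'=mT+(m-1)(b-1)\ge a'.$$
Place $m$ translates of the black pattern so that their forced intervals are separated by gaps of $b-1$ sites. The preceding closing fills these gaps, which are empty if there is no such closing. The resulting interval of $T'$ sites survives the opening.

So we replace $(f,T,a)$ by $(mf,T',a')$. Since $T'+b-1=m(T+b-1)$, the last inequality of (5.7) is preserved. If $m=1$, the first is clear. If $m\ge2$, then $T\le a'-1$, and minimality gives $T'\le(a'-1)+T+(b-1)\le2a'+b-2$.

Suppose that the next step is $\mathrm{cl}_{b'}$ with $b'>b$. In the same way, take the least $m\ge1$ such that $U'=mU+(m-1)(a-1)\ge b'$, and replace $(g,U,b)$ by $(mg,U',b')$. The first two inequalities of (5.7) are clear. For the last we need
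$$m(T+b-1)\le2(T+b'-1).$$
This is immediate for $m\le2$. For $m\ge3$, minimality and $U\ge b$ give $b'-1\ge(m-1)b+(m-2)(a-1)$. Hence
$$2(T+b'-1)-m(T+b-1)\ge(m-2)(2a+b-2-T)+m>0.$$

At stage $j-1$ there have been $\lfloor j/2\rfloor$ closings, and the latest step, if any, is a closing. Put $u=f/(T+b-1)$, so that $ug\le2^{\lfloor j/2\rfloor}$. The white pattern gives the bound on $B_{j-1}(1)$. To make $[1,x]$ black at stage $j-1$, use $\lceil(x+b-1)/(T+b-1)\rceil$ translates of the black pattern, spaced as above. They contain at most $u(x+T+2b)\le u(x+2a+3b)$ sites. $\square$

**Proof of Theorem 2.** *Lower bound.* Put $\kappa=\log(1/p)\log\{1/(1-q)\}$. Assume that
$$k\le(\log\log n)^{1/2},\qquad2\le L\le(\log n)^2,\qquad\log(1/p)\le(\log n)^{1/2}.$$
We claim that for $n\ge n_0(\epsilon)$, a risk of at most $\epsilon$ implies
$$224\,\kappa\,2^{k/2}L\ge\log n\log\log n.\tag{5.8}$$

Openings that are not large contribute at most $(\log\log n)^{5/6}$ to (5.2). So the large ones satisfy $\sum\log m_j\ge\frac14\log\log n$. For each large opening, (5.3), (5.4) and Lemma 3 with $a,b\le L$ give
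$$\tfrac12\log m_j\le g\log\frac1{1-q},\qquad\tfrac12\log n\le7Lu\log\frac1p.$$
Multiplying these, we obtain $\log n\log m_j\le28\kappa L2^{\lfloor j/2\rfloor}$. The integers $\lfloor j/2\rfloor$ are distinct for distinct openings and are at most $k/2$. Summing over the large openings proves (5.8).

At any depth, Lemma A3(a) with $j=0$ gives $L\log(1/p)\ge\frac12\log n$, unless $L>n^{1/4}$. Also $z\le3$ when $k>(\log\log n)^{1/2}$ and $n$ is large. Together with (5.8), these facts give $L_k(n)\gtrsim z\log n$ uniformly in $k$.

*Upper bound.* For $4\le k\le7$, use Theorem 1 at depth four. For $k\ge8$, use the algorithm of Section 2.2, and let $\Psi$ consist of its Steps 2 and 3.

For large $n$ we have $r\ge2$, so $y\lesssim(\log n)^{1/2}$. Also $\log y\lesssim z$. Lemma 1 gives $\sigma_0\lesssim y\log y(\log\log y)^{\gamma_2}$, and hence $\sigma_0\le y^2$ if $y_0$ is large. Further, $\sigma_i\le2^{i+4}\sigma_{i-1}$, so $\sigma_i\le2^{5i^2}\sigma_0$. Since $r=O(\log\log\log n)$ and $h\gtrsim\sigma_0(\log n)^{1/2}$, we have $\sigma_r=o(h)$. Set
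$$L=h+2\sigma_r\lesssim\sigma_0(\log n)/y\lesssim z(\log z)^{\gamma_2}\log n.$$
It remains to check the two hypotheses of Lemma A4.

*The signal.* We use the idea that an error surviving one scale requires two errors at the previous scale, as in Gács (2001). Let $w_i$ be the $P^q$-probability that $0$ is white after round $i$ of Step 3. Thus $w_0\le y^{-5}$.

If $0$ is white after round $i$, then some interval $[v,v']\ni0$ of $b_i$ sites is white after $\mathrm{op}_{a_i}$. Before that opening, each of $(v-a_i,v]$ and $[v',v'+a_i)$ contained a white site. These two sites are at distance at least $b_i-1\ge\sigma_{i-1}$, so their colors before round $i$ are independent. Both lie among the $\sigma_i$ sites centered at $0$. Therefore $w_i\le\sigma_i^2w_{i-1}^2$.

Iterating this bound gives, for an absolute constant $C_0$,
$$2^{-r}\log w_r\le\log w_0+\sum_{i=1}^r2^{1-i}\log\sigma_i\le\log w_0+2\log\sigma_0+C_0\le C_0-\log y.$$
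If $y_0\ge C_0$, then $w_r\le(\log n)^{-2}$. We may take $\epsilon_1=Lw_r=o(1)$.

*The background.* An opening only removes whole runs. The closing in round $i$ joins runs of at least $a_i$ sites across gaps of fewer than $2^{-i-1}a_i$ sites. By induction, in every black run of $\Psi(S_c)$, the fraction of sites belonging to $\Phi_*(S_c)$ is at least
$$\prod_{i\ge1}(1+2^{-i-1})^{-1}\ge e^{-1/2}>\tfrac12.$$

Take an interval of $x\ge h$ sites and split it into residue classes modulo $\sigma_0$. Under $P^p$, the colors given by $\Phi_*$ within a class are independent, and each is black with probability at most $e^{-y}$. If half of the interval is black, so is half of some class. This has probability at most
$$\sigma_0(2e^{-y/2})^{\lfloor x/\sigma_0\rfloor}\le\sigma_0e^{-yh/(4\sigma_0)}\le\sigma_0n^{-3}.$$
By monotonicity the same bound holds under $P_0$. There are at most $n^2$ intervals in $[1,n]$, so we may take $\epsilon_0=\sigma_0/n=o(1)$. Lemma A4 completes the proof. $\square$

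**Proof of Corollary 1.** By Theorem 2 and the monotonicity of $L_k$ in $k$, we have $L_{k_n}(n)=O(\log n)$ exactly when $2^{-k_n/2}\log\log n$ is bounded. $\square$

**Proof of Corollary 2.** The quantity $\kappa$ is continuous in $c$. It is $O(c\log(1/c))$ as $c\to0$ and $O(c^2e^{-(c-|\nu|)^2/2})$ as $c\to\infty$, so it is bounded. We may assume $2\le L\le(\log n)^2$.

If $\log(1/p)\le(\log n)^{1/2}$, apply (5.8). Otherwise $c\gtrsim(\log n)^{1/4}$, so $Lq\to0$ uniformly over such $c$. The coupled inputs $S^0$ and $S^I$ coincide with probability at least $1-Lq$. Every filter then has risk greater than $\epsilon$ for large $n$. $\square$
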